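# Low-Rank Approximation of Matrix Product from Adaptively Chosen Entries

Claude

*Autonomous unpublished manuscript*

## 1 Problem

Let $A,B\in\mathbb R^{d\times n}$ and $M=A^TB$. Suppose that we know the column norms $\|A_i\|$ and $\|B_j\|$, and that we may ask for individual entries $M_{ij}=A_i^TB_j$. How many entries does it take to find a good rank-$r$ approximation of $M$? This count is the relevant cost when the factors are implicit and entries are expensive. For example, $M$ may be a kernel matrix between two different datasets, or a matrix of ratings generated by latent features. (Explicit factors also allow matrix–vector products, which is a different model.)

Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $M$ and $[M]_r$ for a best rank-$r$ approximation. Put $\Delta=\|M-[M]_r\|_F$, $\kappa=\sigma_1/\sigma_r$ and $C_{AB}=\|M\|_F/(\|A\|_F\|B\|_F)$. The two-pass algorithm of [4] draws a set $\Omega$ of locations from the column norms and returns a rank-$r$ matrix $\widehat M$ with

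$$\|M-\widehat M\|\le\sigma_{r+1}+\sqrt\epsilon\,\Delta+\zeta,\qquad\text{using}\qquad|\Omega|=\widetilde O\Big(\frac{nr^3}{\epsilon}\cdot\frac{\kappa^2}{C_{AB}^2}\Big).\tag{1}$$

Here we have rescaled so that $\|A\|_F=\|B\|_F$, and $\widetilde O$ hides logarithms, including those of $1/\zeta$. Wu [17] saves a pass by evaluating the entries from Gaussian sketches $\Pi A$ and $\Pi B$, and inherits the count (1) for the sketched product. The dependence on $C_{AB}$ persists in [18], whose Remark 2 raises the problem of removing it.

In [4], the set $\Omega$ must be fixed in advance because all of it is evaluated in one pass. In [17] this reason has disappeared. The sketches sit in memory, so each entry could be chosen after seeing the previous ones. We ask what the sampling complexity then becomes. For $M$ of rank at least $r$, the answer depends on

$$H:=\frac{\Gamma^2}{\tau^2},\qquad\text{where}\quad\Gamma:=\|A\|_F\|B\|_F,\quad\tau^2:=\sigma_r^2+\Delta^2.$$

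Since $\|M\|_F^2\le(r-1)\sigma_1^2+\tau^2\le r\kappa^2\tau^2$, we have $H\le r\kappa^2/C_{AB}^2$. The count in (1) is therefore at least of order $nHr^2/\epsilon$.

We show that adaptivity turns the product $nH$ into a sum: $\widetilde O((n+H)r/\epsilon)$ entries give relative Frobenius error $1+\epsilon$, and hence the error in (1) with $\zeta=0$. Over the inputs with $H\le H_0$, where $H_0\ge64r^2$ and $n\ge2r$, this is optimal up to logarithms until it reaches $n^2$. On the same inputs, non-adaptive algorithms need $\Omega(\min\{n^2,nH_0\})$ entries. For instance, let $r$ and $\kappa$ be constant, and let the columns be unit vectors whose inner products have mean square $1/n$. Then (1) asks for the whole matrix, while $\widetilde O(n/\epsilon)$ adaptive entries suffice.

The closest results concern positive semidefinite (PSD) matrices, that is, the case $A=B$. There, $\widetilde O(nr/\epsilon)$ entries suffice [2] and $\Omega(nr/\epsilon)$ are necessary [15]. We recover this upper bound as a special case. For general matrices, the adaptive algorithms of [13] assume incoherence on the column side, and the coherence multiplies $n$.

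Quantum-inspired algorithms [5, 6], following [11], choose rows and columns at a cost essentially independent of $n$, so they foreshadow an additive term. In particular, [5] obtains relative error from a data structure that supplies length-squared samples of $M$ itself, at a cost polynomial in $r/\epsilon$ and in ratios similar to $H$. Our contribution is the optimal dependence, from the column norms alone.

Section 2 explains the idea. Section 3 states the results, and Section 4 proves them.

## 2 Key Idea

Our algorithm uses the column norms only to bound the entries.

**Definition 1.** *An envelope of $M$ is a pair of matrices $(M^0,\Lambda)$ such that $|M_{ij}-M^0_{ij}|\le\Lambda_{ij}$ for all $i,j$. Its size is $\Gamma=\|\Lambda\|_F$.*

For a product, $M^0=0$ and $\Lambda_{ij}=\|A_i\|\|B_j\|$ form an envelope of size $\|A\|_F\|B\|_F$. When the envelope is loose, most locations that it suggests carry little information. A non-adaptive algorithm pays for this in every row. An adaptive algorithm can use single entries as probes, and read a whole row only after a probe has found a large residual there.

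The algorithm has three stages.

1. **Halve the spectral error repeatedly.** Each step samples rows and columns of the current residual by their squared lengths, and joins them by ridge regression. Sampling from the residual goes back to [9]. We implement it by rejection, a standard device [6]; see also [3] for length-squared sampling of PSD matrices.
2. **Refine the core.** Truncating the estimate to rank $r$ would lose a term of first order in the spectral error. However, every row and column of the residual is now short. This lets us estimate $M$ between the leading singular subspaces much more accurately, using an entry distribution of the type in [4].
3. **Regress twice.** Two leverage score regressions [10] handle the case in which $\Delta$ is far smaller than $\sigma_r$.

We use Poisson sampling throughout, because it is preserved by rejection. The following is the matrix Bernstein inequality [16, Theorem 1.6], after writing each Poisson variable as a limit of binomial variables.

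**Lemma 1.** *Let $Z_i$ be fixed matrices of a common size, at most $n\times n$, with $\|Z_i\|\le b$. Let $h_i$ be independent Poisson variables with means $\pi_i$. If $\|\sum_i\pi_iZ_iZ_i^T\|\le v$ and $\|\sum_i\pi_iZ_i^TZ_i\|\le v$, then*

$$\Pr\Big[\big\|\sum_i(h_i-\pi_i)Z_i\big\|>t\Big]\le2n\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

## 3 Main Result

In Theorems 1 and 2, $M$ is any real $n\times n$ matrix, $n\ge2$, with a known envelope of size $\Gamma>0$, and $H=\Gamma^2/\tau^2$. We count the entries read and do not optimize the remaining computation. All hidden constants are absolute.

**Theorem 1.** *Let $1\le r\le\operatorname{rank}(M)$ and $0<\epsilon\le1$. There is an algorithm, given only the envelope, $r$ and $\epsilon$, that with probability at least $9/10$ reads*

$$m=O\Big(\frac r\epsilon\big(n\log^2n+H\log n\big)\Big)$$

*entries in $O(\log n)$ adaptive rounds and outputs a matrix $\widehat M$ of rank at most $r$ with*

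$$\|M-\widehat M\|_F^2\le(1+\epsilon)\Delta^2.\tag{2}$$

*This output also satisfies $\|M-\widehat M\|\le\sigma_{r+1}+\sqrt\epsilon\,\Delta$.*

To recover the PSD bound of [2], start with ridge leverage score Nyström sampling [7, 14]. It reads $\widetilde O(nr)$ entries and, with high probability, finds $M^0\preceq M$ with $\operatorname{tr}(M-M^0)\le2\sum_{i>r}\sigma_i$. The diagonal of $M-M^0$ gives an envelope of size $\operatorname{tr}(M-M^0)\le2\sqrt n\,\Delta$, so $H\le4n$.

The first stage alone approximates all of $M$. Define $s_\lambda:=\sum_i\min\{1,\sigma_i^2/\lambda^2\}$.

**Theorem 2.** *Given the envelope and $\lambda>0$, with probability at least $99/100$ one can find $X$ with $\|M-X\|\le\lambda$ by adaptively reading*

$$O\Big(n(1+s_\lambda)\log^2n+\frac{\Gamma^2}{\lambda^2}\log n\Big)$$

*entries. For $M=A^TB$ with known column norms and $\lambda=\epsilon\|A\|_F\|B\|_F$, $0<\epsilon\le1$, the count is $O(n\epsilon^{-1}\log n)$.*

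For comparison, non-adaptive sampling [1] takes $\widetilde O(n/\epsilon^2)$ entries to reach this error for unit columns.

With exact entries of data on disk, every round costs a pass. With sketched entries the rounds are free. This gives a version of the theorem in [17] with no dependence on $\kappa$ or $C_{AB}$.

**Corollary 1.** *Let $\tilde r$ be a known upper bound on $\|A\|_F^2/\|A\|^2$ and $\|B\|_F^2/\|B\|^2$, and let $0<\epsilon\le1$. Let $\Pi\in\mathbb R^{k\times d}$ have i.i.d. $N(0,1/k)$ entries, where $k\ge C\tilde r/\epsilon^2$ for a large absolute constant $C$. With probability at least $9/10$, the sketched column norms and $O(n\tilde r\epsilon^{-1}\log n)$ adaptively chosen entries of $(\Pi A)^T(\Pi B)$ yield a matrix $\widehat M$ of rank at most $r$ with*

$$\|A^TB-\widehat M\|\le\sigma_{r+1}+\epsilon\|A\|\|B\|.$$

Finally, we give lower bounds.

**Theorem 3.** *Let $n\ge2r$, $H_0\ge64r^2$ and $0<\epsilon\le1$. Consider inputs $A,B\in\mathbb R^{(n+2)\times n}$ with unit columns. Consider algorithms that see only $m$ entries of $M=A^TB$ and succeed with probability at least $2/3$ on each input of the stated class.*

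*(a) Achieving (2) at rank at most $r$ on all inputs with $H\le H_0$ requires $m=\Omega(\min\{n^2,(n+H_0)r/\epsilon\})$.*

*(b) A non-adaptive algorithm achieving $\|M-\widehat M\|\le\sigma_r/2$ on all inputs with $\operatorname{rank}(M)=r$ and $H\le H_0$ requires $m=\Omega(\min\{n^2,nH_0\})$.*

*(c) For $\epsilon\le1/16$, achieving $\|M-X\|\le\epsilon\Gamma$ on all inputs requires $m=\Omega(\min\{n^2,n/\epsilon\})$. A non-adaptive algorithm requires $m=\Omega(\min\{n^2,n/\epsilon^2\})$.*

We do not determine the logarithmic factors, or the optimal count for $H_0<64r^2$.

## 4 Proof

Let $\ell=c_0\log n$ for a large absolute constant $c_0$. An event holds *whp* if it has probability $1-O(ne^{-\ell/10})$ given all earlier choices. Each algorithm relies on $O(\log n)$ such events, so they all hold with probability at least $99/100$. We write $X_{i*}$ and $X_{*j}$ for rows and columns. An index with Poisson mean zero receives weight zero.

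We start with five lemmas. The first two are standard.

**Lemma 2.** *Let $x_1,\dots,x_n$ be vectors, $\Sigma=\sum_ix_ix_i^T$ and $\nu>0$. Let $h_i$ be independent Poisson variables with means $\pi_i\ge\ell\|x_i\|^2/\nu^2$, and let $\widehat\Sigma=\sum_i(h_i/\pi_i)x_ix_i^T$. Then whp*

$$\Sigma\preceq2\widehat\Sigma+\nu^2I,\qquad\widehat\Sigma\preceq\tfrac32\Sigma+\tfrac12\nu^2I.$$

*In particular, a Poisson variable $h$ with mean $\pi$ satisfies $|h-\pi|\le(\pi+\ell)/2$ whp.*

*Proof.* Work in the span of the $x_i$, which has dimension at most $n$. Put $y_i=(\Sigma+\nu^2I)^{-1/2}x_i$. Apply Lemma 1 to $Z_i=y_iy_i^T/\pi_i$ with $b=v=1/\ell$ and $t=1/2$. For the last claim take the single scalar $x_1=\sqrt\pi$ and $\nu^2=\ell$. □

Call $X$ *$\lambda$-good* if $\|M-X\|\le\lambda$ and $\|M-X\|_F^2\le10\lambda^2s_\lambda$.

**Lemma 3.** *If $\|M-Y\|\le\lambda/3$, then deleting from $Y$ all singular values at most $2\lambda/3$ leaves a $\lambda$-good matrix $X$.*

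*Proof.* The spectral bound is the triangle inequality. Let $p=\operatorname{rank}(X)$. Weyl's inequality gives $\sigma_i>\lambda/3$ for $i\le p$, so $p\le9s_\lambda$. It also gives $\sigma_{p+i}(M-X)\le\min\{\lambda,\sigma_i\}$. Hence $\|M-X\|_F^2\le p\lambda^2+\lambda^2s_\lambda$. □

**Lemma 4.** *Given a $\lambda$-good matrix $X$, whp one can find a $(\lambda/2)$-good matrix in four rounds, reading $O(\ell(\Gamma^2/\lambda^2+ns_\lambda+n))$ entries.*

*Proof.* Let $D=M-X$, $\nu=\lambda/36$ and $\rho=\ell/\nu^2$. The known numbers

$$c_{ij}=2\Lambda_{ij}^2+2(X_{ij}-M^0_{ij})^2$$

satisfy $c_{ij}\ge D_{ij}^2$. A *probe* is the following operation. At each location, draw a Poisson number of candidates with mean $\rho c_{ij}$. Read the entries that have a candidate, and keep each candidate with probability $D_{ij}^2/c_{ij}$.

Call the kept candidates *marks*. Their numbers are independent Poisson variables with means $\rho D_{ij}^2$. Since $\|X-M^0\|_F\le\Gamma+\|D\|_F$, whp the number of entries read by a probe is

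$$O\big(\ell(\Gamma^2/\lambda^2+s_\lambda+1)\big).\tag{3}$$

*Rows.* Make a probe, and let $h$ be the total number of marks. For each mark in row $i$, read that row and append $D_{i*}/(\sqrt\rho\,\|D_{i*}\|)$ to a matrix $R$. Lemma 2, applied to the rows of $D$, gives $D^TD\preceq2R^TR+\nu^2I$. Therefore $D$ equals a contraction times the matrix obtained by stacking $\sqrt2R$ on $\nu I$. That is,

$$D=\Phi R+E,\qquad\|\Phi\|\le\sqrt2,\quad\|E\|\le\nu.\tag{4}$$

The algorithm does not need to know $\Phi$ or $E$.

*Columns.* Make a fresh probe, and give column $j$ an additional Poisson number of marks with mean $\rho\|R_{*j}\|^2$. The total $h_j$ in column $j$ is Poisson with mean

$$\pi_j=\rho\big(\|D_{*j}\|^2+\|R_{*j}\|^2\big).$$

Read all marked columns. This reveals $\pi_j$ whenever $h_j>0$, so $W=\operatorname{diag}(h_j/\pi_j)$ and $DW$ are known. Compute

$$S=RWR^T+\nu^2I,\qquad Z=DWR^TS^{-1}R,$$

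with $Z=0$ if $R$ has no rows.

*Error.* Lemma 2, applied to the columns of $R$, gives $RR^T\preceq2S$. Thus $\|S^{-1/2}R\|\le\sqrt2$. By (4), we have $\|E_{*j}\|^2\le3\pi_j/\rho$. So Lemma 2 applies to the columns of $E$ with parameter $\sqrt3\nu$, and gives $EWE^T\preceq3\nu^2I$. Now

$$D-Z=\nu^2\Phi S^{-1}R+E-(EW^{1/2})(W^{1/2}R^TS^{-1/2})(S^{-1/2}R).$$

Using $\|S^{-1/2}\|\le1/\nu$ and $\|W^{1/2}R^TS^{-1/2}\|\le1$, we obtain

$$\|D-Z\|\le(2+1+\sqrt6)\nu\le\lambda/6.$$

Lemma 3, applied to $X+Z$ at level $\lambda/2$, gives the required matrix.

*Cost.* The number $h$ has mean $\rho\|D\|_F^2=O(\ell s_\lambda)$. Since $\rho\|R\|_F^2=h$, the number of column marks has mean $\rho\|D\|_F^2+h$. So whp we read $O(\ell(s_\lambda+1))$ rows and columns in addition to the two probes. □

From now on write $M=\sum_l\sigma_lu_lv_l^T$ and $N=M-[M]_r$. The first part of the next proof adapts the two-sided projection argument of [2] to nonsymmetric matrices.

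**Lemma 5.** *Let $0<\eta\le1$. Given $X$ and $\lambda>0$ with $\|M-X\|\le\lambda$ and $r\lambda^2\le\eta\tau^2$, whp one can read $O(nr\ell/\eta)$ entries in one round and find $Y$ of rank at most $r$ with*

$$\|M-Y\|_F^2\le\Delta^2+86\eta\tau^2.$$

*Proof.* Let $\theta=\max\{2\lambda,\sigma_r(X)/2\}$. Let $U,V\in\mathbb R^{n\times p}$ hold the left and right singular vectors of $X$ with singular values above $\theta$. Let $P_U,P_V$ be the corresponding projections. Weyl's inequality gives $\sigma_i>\theta/2$ for $i\le p$, and $\sigma_r\le2\theta+\lambda$. Hence

$$p\le r+4\Delta^2/\theta^2,\qquad\sigma_r\le5\theta/2.\tag{5}$$

*The subspaces contain a good solution.* For $l\le r$, let $\omega_l$ be the larger of $\|(I-P_U)u_l\|$ and $\|(I-P_V)v_l\|$. We have

$$\sigma_l(I-P_U)u_l=(I-P_U)X(I-P_V)v_l+(I-P_U)(M-X)v_l,$$

and a similar identity holds for $v_l$. Thus $\sigma_l\omega_l\le\theta\omega_l+\lambda$. Either $\theta=2\lambda$, or $\sigma_l\ge2\theta-\lambda\ge3\theta/2$. In both cases $\sigma_l\omega_l\le3\lambda$.

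Put $M'=P_U[M]_rP_V$. Then $\|[M]_r-M'\|_F^2\le2\sum_{l\le r}\sigma_l^2\omega_l^2\le18r\lambda^2$. Since $u_l^TN=0$ and $Nv_l=0$ for $l\le r$,

$$|\langle N,M'\rangle|=\Big|\sum_{l\le r}\sigma_lu_l^T(I-P_U)N(I-P_V)v_l\Big|\le\sum_{l\le r}\sigma_l\sigma_{r+1}\omega_l^2\le9r\lambda^2.$$

Expanding $M-M'=N+([M]_r-M')$ gives

$$\|M-M'\|_F^2\le\Delta^2+36r\lambda^2.\tag{6}$$

If $p=0$, take $Y=M'=0$. Assume now that $p\ge1$.

*Estimating the core.* Let $K=U^TMV$ and $q=r/(\eta p)$. We find $\widehat K$ with

$$\|\widehat K-K\|\le\mu:=\lambda\min\{1,q^{-1/2}\}.\tag{7}$$

If $q\le1$, take $\widehat K=U^TXV$. Otherwise let $D=M-X$, and draw independent Poisson variables $h_{ij}$ with means $\pi_{ij}=q\ell(\|U_{i*}\|^2+\|V_{j*}\|^2)$. These means sum to $2nr\ell/\eta$. Read the entries with $h_{ij}>0$ and set

$$\widehat K=U^TXV+\sum_{i,j}h_{ij}Z_{ij},\qquad Z_{ij}=D_{ij}U_{i*}^TV_{j*}/\pi_{ij}.$$

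This estimate is unbiased. Every row and column of $D$ has norm at most $\lambda$. Hence $\|Z_{ij}\|\le\lambda/(2q\ell)$ and

$$\sum_{i,j}\pi_{ij}Z_{ij}Z_{ij}^T\preceq\frac1{q\ell}\sum_i\|D_{i*}\|^2U_{i*}^TU_{i*}\preceq\frac{\lambda^2}{q\ell}I.$$

The other variance obeys the same bound. Lemma 1 with $t=\lambda/\sqrt q$ gives (7) whp.

*Truncating the core.* Output $Y=U[\widehat K]_rV^T$. Put

$$x=\|K-[\widehat K]_r\|_F,\qquad y=\|K-[K]_r\|_F,\qquad T=[\widehat K]_r-[K]_r.$$

Since $U^TM'V$ has rank at most $r$, Pythagoras gives

$$\|M-Y\|_F^2\le\|M-M'\|_F^2+x^2-y^2.\tag{8}$$

Expand $\|\widehat K-[\widehat K]_r\|_F^2\le\|\widehat K-[K]_r\|_F^2$ and use $\operatorname{rank}(T)\le2r$. This yields

$$0\le x^2-y^2\le2\langle\widehat K-K,T\rangle\le2\sqrt{2r}\,\mu\|T\|_F.\tag{9}$$

We bound $\|T\|_F$ in two ways, using that the singular values of $K$ are at most those of $M$.

First, $\|T\|_F\le x+y$, so (9) gives $x\le y+2\sqrt{2r}\,\mu$. As $y\le\Delta$, we get $\|T\|_F^2\le8\Delta^2+16r\lambda^2$.

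Second, $\|T\|\le2\sigma_{r+1}+2\mu\le6\theta$ by (5), so $\|T\|_F^2\le72r\theta^2$.

Use the first bound on the term $r$ in (5) and the second on the term $4\Delta^2/\theta^2$:

$$p\|T\|_F^2\le r(296\Delta^2+16r\lambda^2)\le312r\tau^2.$$

Since $r\mu^2\le\eta p\lambda^2$, (9) gives $(x^2-y^2)^2\le2496\,\eta r\lambda^2\tau^2\le(50\eta\tau^2)^2$. Combining this with (6) and (8) proves the lemma. □

The last lemma is the usual guarantee for leverage score regression [10].

**Lemma 6.** *Let $Q\in\mathbb R^{n\times r}$ have orthonormal columns, and let $0<\delta\le1$. From $Q$ alone one can draw $G\in\mathbb R^{r\times n}$ that whp has $O(r(\ell+1/\delta))$ nonzero columns. For each fixed matrix $S$ with $n$ rows, apart from an additional failure probability of $1/100$,*

$$\|(G-Q^T)S\|_F^2\le\delta\|(I-QQ^T)S\|_F^2.$$

*Proof.* Let $\phi=2\ell+1600/\delta$. Draw independent Poisson variables $h_i$ with means $\pi_i=\phi\|Q_{i*}\|^2$, and put $W=\operatorname{diag}(h_i/\pi_i)$. Lemma 2 with $\nu^2=1/2$ gives $Q^TWQ\succeq I/4$ whp.

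Set $G=(Q^TWQ)^{-1}Q^TW$ and $S_\perp=(I-QQ^T)S$. Then $(G-Q^T)S=(Q^TWQ)^{-1}Q^TWS_\perp$. The matrix $Q^TWS_\perp$ has mean zero and expected squared Frobenius norm at most $\|S_\perp\|_F^2/\phi$. Markov's inequality finishes the proof. □

We can now prove the theorems, starting with the one that uses only the first stage.

*Proof of Theorem 2.* Let $\lambda_t=3\Gamma2^{-t}$. Since $\|M-M^0\|\le\Gamma$, Lemma 3 gives a $\lambda_0$-good matrix without reading any entry. Apply Lemma 4 as long as $\lambda_t>\lambda$.

If such a level has $\lambda_t<\Gamma/n$, read all $n^2<\Gamma^2/\lambda_t^2$ entries instead, and return $M$. There are thus $O(\log n)$ levels. At each one $s_{\lambda_t}\le s_\lambda$, and the terms $\Gamma^2/\lambda_t^2$ form a geometric series. This gives the first bound.

For a product, $\sum_i\sigma_i\le\|A\|_F\|B\|_F=\Gamma$, so $s_{\lambda_t}\le\Gamma/\lambda_t$. Each level then costs $O(\ell n\Gamma/\lambda_t)$, whether or not $\lambda_t<\Gamma/n$. Summing gives the second bound. □

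*Proof of Corollary 1.* By [8], $\|(\Pi A)^T\Pi B-M\|\le\frac\epsilon4\|A\|\|B\|$ with probability at least $99/100$. By Chebyshev's inequality, with probability at least $99/100$,

$$\widetilde\Gamma:=\|\Pi A\|_F\|\Pi B\|_F\le2\|A\|_F\|B\|_F\le2\tilde r\|A\|\|B\|.$$

Apply Theorem 2 to the sketched product with $\lambda=\epsilon\widetilde\Gamma/(8\tilde r)$. The output $X$ satisfies $\|M-X\|\le\frac\epsilon2\|A\|\|B\|$. Finally, $\|M-[X]_r\|\le\sigma_{r+1}+2\|M-X\|$. □

*Proof of Theorem 1.* Let $\delta=\epsilon/100$ and $\eta=\delta/86$.

*Stage 1.* Run the halving procedure above, with a test that decides when to stop. At a level $\lambda<\Gamma/n$, read everything and return $[M]_r$. At any other level, with current matrix $X$ and residual $D=M-X$, first make one extra probe. If it yields $h$ marks, compute

$$F=h/\rho+\|X-[X]_{r-1}\|_F^2.$$

Stop if $\eta F\ge73r\lambda^2$. Otherwise apply Lemma 4 and continue.

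By Lemma 2, whp $|h/\rho-\|D\|_F^2|\le(\|D\|_F^2+\nu^2)/2$, where $\nu=\lambda/36$. Since $\tau$ is the Frobenius distance from $M$ to the matrices of rank at most $r-1$, the number $\|X-[X]_{r-1}\|_F$ is within $\|D\|_F$ of $\tau$. Also $s_\lambda\le r+\tau^2/\lambda^2$, so $\|D\|_F^2\le10(r\lambda^2+\tau^2)$. These facts give

$$F\le37\tau^2+36r\lambda^2,\qquad\tau^2\le4F+\lambda^2.\tag{10}$$

If the test stops, the first inequality implies $r\lambda^2\le\eta\tau^2$. If it continues, the second implies $\eta\tau^2\le293r\lambda^2$. At every level where it continues, we therefore have $s_\lambda=O(r/\eta)$ and $\Gamma^2/\lambda^2=O(rH/\eta)$.

At the last level, $\Gamma^2/\lambda^2$ is either $1/9$ or four times its previous value. By (3) and $s_\lambda\le n$, that level costs $O(\ell(\Gamma^2/\lambda^2+n))$. Summing over the levels gives the stated bound on $m$.

*Stage 2.* Apply Lemma 5. Let $Q\in\mathbb R^{n\times r}$ have orthonormal columns whose span contains the columns of $Y$. Then

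$$\|(I-QQ^T)M\|_F^2\le\Delta^2+\delta\tau^2.\tag{11}$$

*Stage 3.* Draw $G$ from Lemma 6 for $Q$, and read the rows needed to compute $GM$. Let $Q'\in\mathbb R^{n\times r}$ have orthonormal columns whose span contains the rows of $GM$. Draw $G'$ for $Q'$, read the columns needed to compute $MG'^T$, and output $\widehat M=MG'^TQ'^T$. Stages 2 and 3 cost $O(nr\ell/\epsilon)$ entries.

Let $U_\star=[u_1,\dots,u_r]$. We use Lemma 6 for $G$ with $S=M,N,U_\star$, and for $G'$ with $S=M^T$. The total failure probability is at most $5/100$. With $P=Q'Q'^T$, Pythagoras gives

$$\|M-\widehat M\|_F^2\le(1+\delta)\|M(I-P)\|_F^2.\tag{12}$$

It remains to exhibit a matrix close to $M$ whose rows lie in the row space of $GM$. There are two cases.

**Case 1.** $\sigma_r^2\le2\Delta^2$.

Here $\tau^2\le3\Delta^2$. By Lemma 6 and (11),

$$\|M(I-P)\|_F^2\le\|M-QGM\|_F^2\le(1+\delta)(1+3\delta)\Delta^2.$$

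**Case 2.** $\sigma_r^2>2\Delta^2$.

Here $\tau^2\le3\sigma_r^2/2$ and $\sigma_r^2-\sigma_{r+1}^2\ge\sigma_r^2/2$. Let

$$\psi=\|(I-QQ^T)U_\star\|_F^2=\sum_{l>r}\|Q^Tu_l\|^2.$$

Since $\|Q^TM\|_F^2=\sum_l\sigma_l^2\|Q^Tu_l\|^2$, the left side of (11) is at least $\Delta^2+(\sigma_r^2-\sigma_{r+1}^2)\psi$. Hence $\psi\le3\delta$. Lemma 6 now gives

$$\sigma_{\min}(GU_\star)\ge\sqrt{1-\psi}-\sqrt{\delta\psi}\ge\tfrac12,\qquad\|GN\|_F\le(\sqrt\psi+\sqrt\delta)\Delta\le3\sqrt\delta\,\Delta.$$

The rows of $U_\star(GU_\star)^{-1}GM$ lie in the row space of $GM$, and

$$M-U_\star(GU_\star)^{-1}GM=N-U_\star(GU_\star)^{-1}GN.$$

The two terms on the right are orthogonal. Therefore $\|M(I-P)\|_F^2\le(1+36\delta)\Delta^2$.

In both cases (12) implies (2). For the spectral bound we use an argument of Gu [12]. Weyl's inequality gives $\sigma_i(M-\widehat M)\ge\sigma_{r+i}$. Subtracting the terms $i\ge2$ from (2) leaves $\|M-\widehat M\|^2\le\sigma_{r+1}^2+\epsilon\Delta^2$. □

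*Proof of Theorem 3.* Call a matrix *admissible* if it equals $A^TB$ with all column norms at most one. A matrix is admissible if all its rows, or all its columns, have norm at most one. So is $uv^T$ when $u$ and $v$ have entries in $[-1,1]$. Admissibility is preserved by convex combinations, direct sums, repetition of rows or columns, and padding with zeros.

By these rules, all the instances below are admissible with inner dimension at most $n$. One extra coordinate for $A$ and another for $B$ make all columns unit vectors without changing $M$. Thus $\Gamma=n$.

Each instance contains independent uniform signs. Fix the algorithm's randomness. Flipping all the signs that it has not seen is a measure-preserving involution that leaves its output unchanged. So on a flip-invariant event where no output suits both an instance and its flip, the algorithm succeeds with conditional probability at most $1/2$.

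*Part (a), first term.* Let $b=\lfloor n/r\rfloor$. Let $J$ consist of $r$ diagonal all-ones blocks of size $b$, padded with zeros. Choose uniformly a row $i$, a block, and a set $T$ of $\lceil\epsilon b\rceil$ columns of that block. Let

$$M=\tfrac12J+E,\qquad E=\pm\tfrac14e_i\mathbf 1_T^T.$$

Then $\sigma_r\ge b/2-\sqrt b/4\ge n/(8r)$, so $H\le64r^2$.

Projecting onto the row space of $J$ shows that $\Delta^2\le(1-\epsilon)\|E\|_F^2$. Hence (2) requires $\|M-\widehat M\|_F<\|E\|_F$, which cannot hold for both signs.

Until the algorithm meets the support of $E$, it makes the same queries as on $J/2$. Each such query meets the support with probability at most $\epsilon/(nr)+2/n^2$. Therefore $m=\Omega(\min\{n^2,nr/\epsilon\})$.

*Part (a), second term.* We hide blocks behind a flat tail, as in [15]. Let $k=\lceil2r/\epsilon\rceil$. If $n<2k$ or $H_0<2048k$, the first term already implies the claim. Otherwise let

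$$t=\min\big\{n,\lfloor\sqrt{H_0k/512}\rfloor\big\}\ge2k.$$

Define a $t\times t$ matrix $\bar M=\frac18(I_k\oplus0)+E$. To form $E$, take $r$ disjoint strips of $\lfloor(t-k)/r\rfloor$ columns among the last $t-k$ columns. Each strip has $w\ge t^2/(4r)$ entries. Independently in each strip, place one random sign at a uniform location.

Obtain $M$ by repeating every row and column $g=\lfloor n/t\rfloor$ times and padding with zeros. This multiplies the singular values by $g$. The first $k$ columns of $\bar M$ show that $\tau^2\ge g^2k/128$, so $H\le512t^2/k\le H_0$.

Averaging a successful output over the blocks gives a matrix $Y$ of rank at most $r$ with $\|\bar M-Y\|_F^2\le(1+\epsilon)k/64$. Put $x=\|E-Y\|_F$. Since $E-Y$ has rank at most $2r$, expanding the square gives

$$x^2-\tfrac14\sqrt{2r}\,x\le\epsilon k/64\le3r/64.$$

Thus $x<\sqrt r/2$. If at least $r/4$ signs are unseen, the flip moves $E$ by at least $\sqrt r$, so no output suits both instances.

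Each of the first $w/2$ distinct queries in a strip finds its sign with conditional probability at most $2/w$. At most $2m/w$ strips receive more queries than that. So the expected number of signs seen is at most $4m/w\le16mr/t^2$. By Markov's inequality, the success probability is at most $1/2+O(m/t^2)$. Hence $m=\Omega(t^2)=\Omega(\min\{n^2,H_0r/\epsilon\})$.

*Part (b).* Let $h=\lfloor n/2\rfloor$ and $w=\lceil n^2/(hH_0)\rceil\le h$. Place $r-1$ diagonal all-ones blocks of size $\lfloor n/(2r)\rfloor$ in the upper left corner. In the lower right $h\times h$ corner place $u\mathbf 1_T^T$, where $u$ has random signs and $T$ is a uniform set of $w$ columns. This matrix has rank $r$, and $n/\sqrt{H_0}\le\sigma_r\le\sqrt{hw}$.

A fixed set of $m$ locations sees at most $mw/h$ signs in expectation. If at least $h/2$ signs are unseen, the flip changes $M$ by at least $\sqrt{2hw}>\sigma_r$ in spectral norm. The success probability is therefore at most $1/2+2mw/h^2$. Hence $m=\Omega(h^2/w)=\Omega(\min\{n^2,nH_0\})$.

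*Part (c).* The non-adaptive bound is part (b) with $r=1$ and $H_0=1/(4\epsilon^2)$.

For the adaptive bound, let $k=\min\{n,\lfloor1/(3\epsilon)\rfloor\}$. Take an $n\times k$ matrix with random entries $\pm k^{-1/2}$, repeat each column $\lfloor n/k\rfloor$ times, and pad with zeros. If $m\le nk/2$, the flip changes $M$ by a matrix of rank at most $k$ and squared Frobenius norm at least $n^2/k$. Its spectral norm is at least $n/k>2\epsilon\Gamma$, so the success probability is at most $1/2$. □
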